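# One Psychometric Curve Determines the Prior Density of a Posterior-Mean Observer with Known Gaussian Noise, Unless the Curve Is a Cumulative Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perceptual priors are commonly inferred from forced choices between two stimuli of unequal reliability. Such choices reveal only the order of two percepts, and the inversion usually relies on a parametric prior or on small noise. We study its uniqueness without either simplification, for an observer who compares posterior means computed from Gaussian measurements with two known and distinct variances. We prove that one psychometric curve, known exactly on any interval of test speeds, determines the whole prior unless the curve is a cumulative Gaussian. This holds among all priors, proper or of subquadratic exponential growth, that have no atoms or have unbounded support. The exception cannot be removed. When one variance is an integer multiple of the other, a continuum of rippled priors produces exactly the same choice probabilities as the usual log-linear slow speed prior. We also give designs with three noise levels that identify every prior in the class. The proof rests on a factorization theorem for logarithmic derivatives of entire functions of finite order.

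**Keywords:** Inverse Bayesian inference, Motion perception, Psychometric function, Identifiability, Entire functions

## 1 Introduction

### 1.1 Recovering a prior from speed discrimination

Bayesian models attribute perceptual biases to a prior, whose influence grows as the sensory evidence weakens (Weiss, Simoncelli & Adelson, 2002). This suggests a way to measure the prior. The observer sees two stimuli of different reliability and reports which one moves faster. The experimenter then looks for a prior that explains the choices (Stocker & Simoncelli, 2006).

Vacher, Meso, Perrinet and Peyré (2018) call this *inverse Bayesian inference*. They apply it to Motion Clouds, whose spatial frequency sets the width of the likelihood. With Gaussian likelihoods of widths $\sigma_1,\sigma_2$ and a prior proportional to $e^{av}$ in log-speed, they find that a test speed $v$ is judged faster than a reference $v^\star$ with probability

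$$
\Psi\left(\frac{v-v^\star+a(\sigma_1^2-\sigma_2^2)}{\sqrt{\sigma_1^2+\sigma_2^2}}\right), \tag{1}
$$

where $\Psi$ is the standard normal distribution function. They describe the unconstrained inversion as ill-posed, and therefore fit this parametric family.

Whether the choices determine the prior at all is a question that comes before any fit. Its difficulty is that the percepts are never observed. Two observers make the same choices whenever their estimates differ by a common increasing transformation. One must decide when such a transformation can turn one Bayesian observer into another.

### 1.2 Previous Works in Context

**Inverse Bayesian inference.** Stocker and Simoncelli (2006) treat the log-prior as linear over the width of the likelihood. Manning et al. (2023) fit mixtures of Gaussians. Acerbi, Ma and Vijayakumar (2014) test identifiability numerically within a parametric family of observers. The closest results known to us are those of Hahn, Wang and Wei (2025), who derive identifiability guarantees from small-noise expansions and stress the role of several noise levels. They allow the loss function to be unknown, whereas we fix the quadratic loss. We are not aware of an earlier nonparametric uniqueness theorem for comparisons of posterior means at fixed noise levels.

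**Posterior means under Gaussian noise.** If the posterior mean is known as a function of the measurement, Tweedie's formula and a deconvolution give the prior (Robbins, 1956; Raphan & Simoncelli, 2011). This requires the numerical values of the estimates. Liu (2026) compares posteriors with the same mean at two noise levels, to show that for a nondegenerate compactly supported prior no single regularizer reproduces both estimators. The variance inequality behind our Proposition 2(i) appears there for such priors. Barnes, Dytso, Liu and Poor (2024) find non-Gaussian priors with linear $L^p$ estimators for $p>2$, which is a nonuniqueness similar in spirit to our Theorem 2. The nonlinear convolution equation behind that theorem is known in $p$-adic string theory (Brekke, Freund, Olson & Witten, 1988).

**Factorization of meromorphic functions.** Our main tool belongs to the study of meromorphic functions under composition (Gross, 1972). Its proof borrows logarithmic coordinates from Eremenko and Lyubich (1992). It also borrows from Pólya (1915) the use of finite differences for analytic functions that take integer values.

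### 1.3 Contributions

Throughout, the observer compares posterior means, the two noise levels are Gaussian, known and distinct, and choice probabilities are known exactly. We call a prior *regular* if it has no atoms or has unbounded support. Every prior with a density is regular.

Our first contribution is that one psychometric curve determines a regular prior among regular priors, unless the curve is a cumulative Gaussian (Theorem 1). No smoothness or shape constraint is needed.

The second concerns the exception. It can only arise under an arithmetic relation between the noise levels and the tails of the prior, which yields designs that always avoid it (Corollary 1). It does arise for the curve (1) whenever $\sigma_2^2/\sigma_1^2$ is an integer (Theorem 2).

The third is the factorization theorem on which the uniqueness rests (Theorem 3).

### 1.4 Notations

We write $\gamma_t$ for the centered Gaussian density of variance $t$, and $\star$ for convolution. Objects attached to a second prior $\tilde p$ carry a tilde. The letters $c$, $C$ and $N$ denote positive constants that may change from line to line. A function $h$ is *algebraic* if $P(x,h(x))\equiv0$ for some nonzero polynomial $P$.

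## 2 The Observer and Its Psychometric Curve

### 2.1 Ideal Bayesian Observer

**Definition 1.** A *prior* is a positive Borel measure $p$ on $\mathbb R$ whose support has at least two points and which satisfies $\int e^{-\varepsilon x^2}\,dp<\infty$ for all $\varepsilon>0$. Proportional priors are identified. The *tail index* of $p$ is

$$
\tau=\sup\Big\{\mu\in\mathbb R:\int e^{\mu x^2/2}\,dp<\infty\Big\}\in[0,\infty].
$$

This covers all nondegenerate probability measures, as well as the improper prior $e^{ax}dx$. Exponential and power-law tails have $\tau=0$. A Gaussian prior has $\tau$ equal to its precision, and a bounded support gives $\tau=\infty$.

There are two stimulus conditions, for instance two spatial frequencies, with noise levels $\sigma_1<\sigma_2$. We set $\lambda_i=\sigma_i^{-2}$ and $\Delta=\lambda_1-\lambda_2>0$. In condition $i$, a speed $v$ produces a measurement $M_i\sim\mathcal N(v,\sigma_i^2)$. The percept is the posterior mean $f_i(\lambda_iM_i)$, where

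$$
L_i(\eta)=\int e^{\eta x-\lambda_ix^2/2}\,dp(x),\qquad f_i=\frac{L_i'}{L_i}.
$$

On the real line we also write $K_i=\log L_i$, and $V_i=f_i'>0$ for the posterior variance. As in any exponential family, $f_i$ is an analytic increasing bijection from $\mathbb R$ onto the interior of the convex hull of the support.

For every $0<\mu<\lambda_i$, completing the square gives

$$
|L_i(\eta)|\le Ce^{(\operatorname{Re}\eta)^2/(2\mu)},\qquad \eta\in\mathbb C. \tag{2}
$$

Hence $L_i$ is entire of order at most $2$. Since $K_i$ is convex, it follows that for real $\eta$

$$
|f_i(\eta)|\le C(1+|\eta|),\qquad L_i(\eta)\ge e^{-C(1+|\eta|)}. \tag{3}
$$

Fix a reference speed $v^\star$. The *psychometric curve* is

$$
\Phi(v)=\mathbb P\big(f_1(\lambda_1M_1)>f_2(\lambda_2M_2)\big),
$$

with $M_1\sim\mathcal N(v,\sigma_1^2)$ and $M_2\sim\mathcal N(v^\star,\sigma_2^2)$ independent.

**Remark 1.** Speed is expressed in the coordinate in which the noise is additive, such as log-speed, and the mean is taken in that coordinate. Within condition $i$, a speed $v$ is judged faster than $v'$ with probability $\Psi((v-v')/(\sqrt2\sigma_i))$, whatever the prior. The noise levels can therefore be measured separately.

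### 2.2 From Psychometric Curves to Matching Maps

**Definition 2.** The *matching map* of a prior is $T=f_2^{-1}\circ f_1:\mathbb R\to\mathbb R$. It pairs the inputs that produce the same percept in the two conditions.

**Proposition 1.** *For two priors $p$ and $\tilde p$, the following are equivalent:*

1. *$\Phi=\tilde\Phi$ on a nonempty open interval;*
2. *$T=\tilde T$;*
3. *there is a real-analytic function $h$ with $h'>0$ such that*

$$
\tilde f_1=h\circ f_1\quad\text{and}\quad\tilde f_2=h\circ f_2\quad\text{on }\mathbb R. \tag{4}
$$

*Moreover, $\Phi$ is a cumulative Gaussian if and only if $T$ is affine. If $T(\eta)=\alpha\eta+\beta$, then*

$$
\Phi(v)=\Psi\left(\frac{\alpha\lambda_1v+\beta-\lambda_2v^\star}{\sqrt{\alpha^2\lambda_1+\lambda_2}}\right). \tag{5}
$$

*Proof.* See Appendix A.

The curve (1) is the case $\alpha=\sigma_1^2/\sigma_2^2$ and $\beta=(\alpha-1)a$.

### 2.3 Comparing Matched Posteriors

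Define the gap between matched inputs and an associated cost by

$$
s(\eta)=T^{-1}(\eta)-\eta,\qquad
\Theta(\eta)=\frac{s(\eta)^2}{2\Delta}-K_1(\eta+s(\eta))+K_2(\eta).
$$

The gap $s$ is determined by the psychometric curve.

**Proposition 2.** *For every prior:*

*(i) $s'\ge0$, and $s'$ can vanish at a point only if the support consists of two points.*

*(ii) $s(\eta)\to+\infty$ as $\eta\to+\infty$ if and only if the support is unbounded above.*

*(iii) $\Theta\ge0$ and $\Theta'=(s/\Delta-f_2)\,s'$. If the support is unbounded above, then $\liminf_{\eta\to+\infty}\Theta(\eta)<\infty$.*

*Proof.* See Appendix A.

**Remark 2.** Vacher et al. (2018) use the maximum a posteriori estimator, which equals the posterior mean for their prior. For that estimator and a density $e^{-W}$ with $W$ smooth and convex, the inversion is elementary. The percept $x$ solves $\eta=\lambda_ix+W'(x)$, so $x=s(\eta)/\Delta$ and $W'(x)=\eta-\lambda_2x$. This argument does not apply to the posterior mean, which depends on the whole prior.

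## 3 Identification of the Prior

### 3.1 The Uniqueness Theorem

**Theorem 1.** *Fix $\sigma_1<\sigma_2$ and $v^\star$. Let $p$ and $\tilde p$ be priors such that either one of them has unbounded support, or neither has an atom. Suppose that their psychometric curves agree on a nonempty open interval. Then at least one of the following holds:*

- *$p$ and $\tilde p$ are proportional;*
- *the common curve is the cumulative Gaussian (5), and $\alpha$ is a rational number in $(0,1)$.*

*Proof.* This follows from Propositions 3, 4 and 5. See Appendix A.

The hypothesis holds for any two regular priors. When $p$ has unbounded support, the competitor $\tilde p$ is an arbitrary prior.

### 3.2 Rigidity of the Perceptual Scale

We have to show that the transformation $h$ in (4) is the identity. The first step takes place in the complex plane. The poles of a posterior mean are simple and have positive integer residues, and few transformations preserve this property.

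**Proposition 3.** *If two priors have the same matching map, and this map is not affine, then $h$ is algebraic.*

*Proof.* See Appendix A. The proof uses Theorem 3 of Appendix B.

The second step takes place on the real line. Near an end of the speed range, an algebraic $h$ can neither keep crossing the identity nor keep changing its convexity. We show that this conflicts with the heat equation that links the two noise levels.

**Proposition 4.** *Suppose that two priors satisfy (4) with $h$ algebraic. If one of them has unbounded support, or if neither has an atom, then they are proportional.*

*Proof.* See Appendix A.

## 4 Cumulative Gaussian Curves

### 4.1 An Arithmetic Constraint

**Proposition 5.** *Suppose that $T(\eta)=\alpha\eta+\beta$. Then $0<\alpha\le1$, and $\alpha=1$ only for priors carried by two points. If $\alpha<1$, the tail index is finite and*

$$
\alpha=\frac{\lambda_2+\tau}{\lambda_1+\tau}. \tag{6}
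$$

*If $\alpha$ is irrational, then $p$ is proportional to $e^{ax-\tau x^2/2}dx$, with $a=\beta/(\alpha-1)$.*

*Proof.* See Appendix A.

**Corollary 1.** *Within the class of regular priors:*

*(a) A prior is determined by one psychometric curve if $\tau=\infty$, or if $(\lambda_2+\tau)/(\lambda_1+\tau)$ is irrational. In particular, a density with bounded support is determined at every pair of distinct noise levels.*

*(b) Take three conditions with precisions $\lambda_1>\lambda_2>\lambda_3$ such that $(\lambda_1-\lambda_3)/(\lambda_2-\lambda_3)$ is irrational. Every prior is determined by the two curves that compare conditions 1 and 2 with condition 3.*

*Proof.* If a curve fails to determine $p$, Theorem 1 and Proposition 5 show that $\tau$ is finite and that (6) is rational. This gives (a). If both curves in (b) fail, then $(\lambda_i-\lambda_3)/(\lambda_3+\tau)$ is rational for $i=1,2$, and so is the quotient of these two numbers. ∎

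### 4.2 Priors That the Choices Cannot Separate

**Theorem 2.** *Let $a\in\mathbb R$, $\tau\ge0$ and $t_i=1/(\lambda_i+\tau)$. Suppose that $t_2/t_1$ is an integer $n\ge2$, and put*

$$
\omega_*=\sqrt{\frac{2\log(t_2/t_1)}{t_2-t_1}}. \tag{7}
$$

*For all sufficiently small $|\varepsilon|$ there are positive, periodic, real-analytic functions*

$$
r_\varepsilon(x)=1+\varepsilon\cos(\omega_\varepsilon x)+o(\varepsilon),\qquad \omega_\varepsilon\to\omega_*\quad(\varepsilon\to0),
$$

*with remainder uniform in $x$, such that the priors $r_\varepsilon(x)e^{ax-\tau x^2/2}dx$ are pairwise non-proportional and all have the matching map $T(\eta)=(\eta+a)/n-a$.*

*Proof.* See Appendix A.

These observers have the same choice probabilities for every pair of speeds, both within and across the two conditions. For $\tau=0$ they all produce the curve (1). For $\tau>0$ the priors are proper.

**Remark 3.** A first-order version of this effect exists for every ratio $t_2/t_1>1$. Take $r(x)=1+\varepsilon\cos(\omega_*x)$. By formula (12) below, the percept at $m=t_i(\eta+a)$ is

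$$
m-\varepsilon\,\omega_*t_ie^{-t_i\omega_*^2/2}\sin(\omega_*m)+O(\varepsilon^2),
$$

uniformly in $m$. By (7), the coefficient of the sine is the same for $i=1$ and $i=2$. The percepts thus move by order $\varepsilon$, while $T$ and $\Phi$ move by $O(\varepsilon^2)$. An irrational ratio in Corollary 1(a) gives uniqueness, but it does not make the inversion stable.

## 5 Conclusions

For a posterior-mean observer with two known Gaussian noise levels, the order of the percepts carries enough information to recover a regular prior. One exact curve suffices unless it is a cumulative Gaussian. That exception is the usual fitting template, and Theorem 2 shows that even a perfect fit of (1) need not imply a log-linear prior.

Several cases remain open. We do not know whether uniqueness can fail when $\alpha$ is rational but not the reciprocal of an integer. Theorem 1 does not cover two boundedly supported priors of which one has atoms. Some restriction is needed there, since all two-point priors with the same midpoint have the same matching map. Other loss functions, and rates of recovery from finitely many trials, are not treated.

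## Appendix A. Proofs of Propositions and Theorems

### Proof of Proposition 1

The test is chosen when $T(\lambda_1M_1)>\lambda_2M_2$. Conditioning on $M_1$ gives

$$
\Phi=\gamma_{\sigma_1^2}\star k,\qquad k(m)=\Psi\left(\frac{T(\lambda_1m)-\lambda_2v^\star}{\sqrt{\lambda_2}}\right).
$$

Thus $\Phi$ is analytic, and is determined by its values on an interval. The function $k$ is a continuous distribution function, and $\Phi$ is the distribution function obtained by adding independent Gaussian noise. Dividing characteristic functions shows that $\Phi$ determines $k$, hence $T$. It also shows that $\Phi$ is Gaussian exactly when $k$ is, that is, when $T$ is affine.

Formula (5) follows from the law of $\alpha\lambda_1M_1+\beta-\lambda_2M_2$. Finally, $T=\tilde T$ is equivalent to $\tilde f_1\circ f_1^{-1}=\tilde f_2\circ f_2^{-1}$, and we call this function $h$. ∎

### Proof of Proposition 2

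Let $\pi_\eta$ be the probability measure proportional to $e^{\eta x-\lambda_2x^2/2}dp$. For $\xi\in\mathbb R$ put

$$
J_\xi(\eta)=\int e^{-\Delta(x-\xi)^2/2}\,d\pi_\eta=e^{-\Delta\xi^2/2}\,\frac{L_1(\eta+\Delta\xi)}{L_2(\eta)}\in(0,1).
$$

The derivative $(\log J_\xi)'(\eta)=f_1(\eta+\Delta\xi)-f_2(\eta)$ has the sign of $\Delta\xi-s(\eta)$.

(i) Take $\xi=s(\eta)/\Delta$ and $\rho(x)=e^{-\Delta(x-\xi)^2/2}/J_\xi(\eta)$. The measure $\rho\,\pi_\eta$ is the posterior of condition 1 that has the same mean as $\pi_\eta$. The set $\{\rho>1\}$ is a nonempty bounded interval $(x_-,x_+)$. Therefore

$$
V_1(\eta+s(\eta))-V_2(\eta)=\int(x-x_-)(x-x_+)(\rho-1)\,d\pi_\eta\le0,
$$

with equality only if the support is $\{x_-,x_+\}$. The claim follows from $s'(\eta)=V_2(\eta)/V_1(\eta+s(\eta))-1$.

(ii) Suppose that the support lies in $(-\infty,b]$. If $s(\eta)\ge\Delta b$, then $\rho$ is strictly increasing on the support and raises the mean, which is impossible. So $s<\Delta b$.

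Suppose now that the support is unbounded above. As $\eta\to+\infty$, the mass of $\pi_\eta$ escapes to $+\infty$, so $J_\xi(\eta)\to0$ for each $\xi$. If $s<\Delta\xi$ everywhere, $J_\xi$ would be increasing, which is a contradiction. Hence the nondecreasing function $s$ tends to $+\infty$.

(iii) We have $\Theta(\eta)=-\log J_{s(\eta)/\Delta}(\eta)\ge0$. The formula for $\Theta'$ follows from $f_1(\eta+s(\eta))=f_2(\eta)$.

Let the support be unbounded above. By (3), there is a sequence $\eta_n'\to+\infty$ along which $V_2$ is bounded. Put $\xi_n=f_2(\eta_n')$, so that $\xi_n\to+\infty$. By (ii), for large $n$ there is $\eta_n$ with $s(\eta_n)=\Delta\xi_n$, and $\eta_n\to+\infty$. Since $s$ is nondecreasing, $J_{\xi_n}$ attains its maximum at $\eta_n$. Jensen's inequality gives

$$
\Theta(\eta_n)=-\log J_{\xi_n}(\eta_n)\le-\log J_{\xi_n}(\eta_n')\le\tfrac12\Delta V_2(\eta_n')\le C.\qquad∎
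$$

### Proof of Proposition 3

We use the complete analytic configuration of $h$ (Weyl, 1964). The irreducible germs of analytic curves in $\hat{\mathbb C}\times\hat{\mathbb C}$ form a disjoint union of Riemann surfaces, whose charts are the injective local parametrizations. The two coordinates define meromorphic functions $A$ and $B$ on it.

At each $\eta\in\mathbb C$, the nonconstant map $(f_i,\tilde f_i)$ parametrizes such a germ, which we denote by $g_i(\eta)$. The map $g_i$ is holomorphic, because any local parametrization factors holomorphically through an injective one. We have

$$
f_i=A\circ g_i,\qquad\tilde f_i=B\circ g_i.
$$

For real $\eta$, both $g_1(\eta)$ and $g_2(T(\eta))$ are the germ of the graph of $h$ at $f_1(\eta)$. Thus $g_1=g_2\circ T$ on $\mathbb R$, and both maps take their values in the same component $S$.

The surface $S$ receives a nonconstant holomorphic map from $\mathbb C$. By uniformization and Liouville's theorem, it is a sphere, a torus, $\mathbb C$ or $\mathbb C^*$. Two meromorphic functions on a compact Riemann surface satisfy a polynomial relation. So $h$ is algebraic if $S$ is compact, or if $A$ and $B$ extend meromorphically to the punctures.

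Otherwise, after an inversion of $\mathbb C^*$ if necessary, $A$ or $B$ has no meromorphic extension to $\infty$. Apply Theorem 3 to this function, for $i=1,2$. Each $g_i$ is then affine or of the form $b_i+a_ie^{c_i\eta}$. In the second case $\operatorname{Re}c_i\neq0$, because $g_i$ is injective on $\mathbb R$.

An affine image of $\mathbb R$ is closed in $\mathbb C$, whereas the closure of an exponential image has exactly one additional point, $b_i$. Since $g_1(\mathbb R)=g_2(\mathbb R)$, either both maps are affine, or both are exponential with $b_1=b_2$. In the first case $T$ is affine. In the second, taking logarithms of moduli in $a_1e^{c_1\eta}=a_2e^{c_2T(\eta)}$ shows again that $T$ is affine. Both cases contradict the hypothesis. ∎

### Proof of Proposition 4

Put $\delta(x)=h(x)-x$. If $\delta\equiv0$, then $\tilde L_1$ is proportional to $L_1$, and uniqueness of the Laplace transform concludes. We assume $\delta\not\equiv0$ and derive a contradiction.

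Reflecting both priors preserves the hypotheses. By Proposition 2(ii), we may therefore assume that both supports are unbounded above, or that both are bounded.

Let $b\le+\infty$ be the supremum of the support of $p$. Near $b$, the algebraic function $h$ has a convergent Puiseux expansion in $b-x$, or in $1/x$ if $b=+\infty$. Hence each of $\delta$, $h'$ and $h''$ either vanishes identically or is asymptotic to a nonzero multiple of a power of this variable.

Exchanging the priors replaces $\delta$ by $-\delta\circ h^{-1}$. We may thus assume that $\delta(f_1(u))>0$ for $u\ge u_0$, where $u_0$ can be taken as large as we wish. The ratio $R=\tilde L_1/L_1$ satisfies $(\log R)'=\delta\circ f_1$, so it increases on $[u_0,\infty)$.

**Step 1: an exact identity.** Since $\int e^{ux}\gamma_\Delta(u)\,du=e^{\Delta x^2/2}$, we have $L_2=\gamma_\Delta\star L_1$ and $\tilde L_2=\gamma_\Delta\star\tilde L_1$.

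For large $\eta$, put $x=f_2(\eta)$ and $u^*=T^{-1}(\eta)$, so that $f_1(u^*)=x$ and $u^*\ge u_0$. Let $U$ be a random variable with density $L_1(u)\gamma_\Delta(u-\eta)/L_2(\eta)$. Differentiating the two convolutions and using (4) gives

$$
\mathbb E[f_1(U)-x]=0,\qquad\mathbb E\big[R(U)\big(h(f_1(U))-h(x)\big)\big]=0.
$$

Differentiating $f_2(\eta)=\mathbb Ef_1(U)$ once more gives, for any constant $u^\circ$,

$$
\mathbb E\big[(U-u^\circ)(f_1(U)-x)\big]=\Delta V_2(\eta). \tag{8}
$$

Define

$$
\Xi_1(u)=\Big(\frac{R(u)}{R(u^*)}-1\Big)\big(h(f_1(u))-h(x)\big),
$$

$$
\Xi_2(u)=h(f_1(u))-h(x)-h'(x)\,(f_1(u)-x).
$$

Then $\mathbb E[\Xi_1(U)+\Xi_2(U)]=0$, and $\Xi_1\ge0$ on $[u_0,\infty)$.

**Step 2: truncation.** Call a quantity *negligible* if it is $O(e^{-c\eta^2})$ as $\eta\to+\infty$. Choose $\mu\in(\Delta,\lambda_1)$ and $B_0>1$ with $(1-1/B_0)^2/\Delta>1/\mu$. Put $I=[u_0,B_0\eta]$. For any fixed $C$, the integral

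$$
\int_{\mathbb R\setminus I}e^{C(|u|+\eta)}\,(L_1+\tilde L_1)(u)\,\gamma_\Delta(u-\eta)\,du \tag{9}
$$

is negligible. To see this, bound $L_1+\tilde L_1$ by (2). For $u\le u_0$, use $\gamma_\Delta(u-\eta)\le\gamma_\Delta(u)e^{u_0\eta/\Delta-\eta^2/(2\Delta)}$. For $u\ge B_0\eta$, use $u-\eta\ge(1-1/B_0)u$.

We have $R(u^*)\ge R(u_0)$, and the bounds (3) hold for both priors. In each of the two cases below we also have $h'(x)\le Ce^{C\eta}$. The contribution of $U\notin I$ is therefore controlled by (9), and

$$
\mathbb E\big[(\Xi_1+\Xi_2)(U)\,\mathbf 1_{U\in I}\big]\quad\text{is negligible.} \tag{10}
$$

**Step 3: supports unbounded above.** The two priors share the function $s$. Proposition 2(iii) gives $(\Theta-\tilde\Theta)'=(\delta\circ f_2)\,s'$. If $\delta\ge c>0$ near $+\infty$, then

$$
\Theta\ge\Theta-\tilde\Theta\ge cs-C\longrightarrow+\infty,
$$

which contradicts Proposition 2(iii). Hence $\delta(x)\sim cx^{-\theta}$ for some $\theta>0$. In particular $h'\to1$. Enlarging $u_0$, we may assume that $h$ is convex and $h'\ge\frac12$ on $[f_1(u_0),\infty)$. Then $\Xi_2\ge0$ on $I$.

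By (3), $\delta\circ f_1\ge c\eta^{-\theta}$ on $I$. Put $u^\circ=\min(u^*,B_0\eta)$. For $u\in I$ we have

$$
|\log R(u)-\log R(u^*)|\ge c\eta^{-\theta}|u-u^\circ|,\qquad|u-u^\circ|\le C\eta,
$$

and $(u-u^\circ)(f_1(u)-x)\ge0$. Using $|e^y-1|\ge\frac12\min(1,|y|)$, we obtain

$$
\Xi_1(u)\ge c\,\eta^{-\theta-1}(u-u^\circ)(f_1(u)-x),\qquad u\in I.
$$

Together with (8), (9) and (10), this shows that $V_2(\eta)$ is negligible. Then $f_2$ is bounded above, a contradiction.

**Step 4: bounded supports.** In this case neither prior has an atom. Put $y(u)=b-f_1(u)$, so that $y'=-V_1$. Let $d$ be the diameter of the support of $p$. The posterior variance satisfies $V_1\le d\,y$, and the third central moment satisfies $|V_1'|\le d\,V_1$.

Call a positive function $F$ on $[u_0,\infty)$ *tame* if $F(u)\le Ce^{C|u-u'|}F(u')$ for all $u,u'$. A tame function lies between $ce^{-Cu}$ and $Ce^{Cu}$. The inequalities above show that $y$ and $V_1$ are tame. Put $H=\max(-h'',0)$. For large $u_0$, the functions $\delta\circ f_1$ and $h'\circ f_1$ are comparable to powers of $y$, so they are tame. Likewise, $H\circ f_1$ is tame or identically zero on $[u_0,\infty)$.

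By Proposition 2, $u^*-\eta$ stays bounded as $\eta\to+\infty$. The functions $f_1$ and $K_1-K_2$ are bounded as well. Hence the density of $U$ is at least $c$ on $[u^*+1,u^*+2]\subset I$, and $\mathbb Ee^{C|U-u^*|}$ is bounded for each fixed $C$.

Write $V=V_1(u^*)$. Integrating $(\log R)'$ and $(h\circ f_1)'$ over $[u^*,u^*+1]$ gives

$$
\Xi_1(u)\ge c\,\delta(x)h'(x)V\qquad\text{on }[u^*+1,u^*+2].
$$

Taylor's formula gives

$$
\Xi_2(u)\ge-CH(x)V^2e^{C|u-u^*|}\qquad\text{on }I.
$$

By (10), $\delta(x)h'(x)V$ is at most $CH(x)V^2$ plus a negligible term. That term can be absorbed, since $\delta(x)h'(x)V\ge ce^{-C\eta}$. Therefore $h''<0$ near $b$, and for all large $u$

$$
\delta(f_1(u))\le C\,\frac{H(f_1(u))}{h'(f_1(u))}\,V_1(u)=-C\,\frac{d}{du}\log h'(f_1(u)). \tag{11}
$$

Near $b$, the function $\delta$ is now positive and concave, so $\delta\circ f_1\ge cy$. Also, $h'$ decreases to a limit $h'(b)\ge0$.

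If $h'(b)>0$, then (11) shows that $y$ is integrable at $+\infty$. The function $L_1(u)e^{-bu}$ has logarithmic derivative $-y$ and tends to $e^{-\lambda_1b^2/2}p(\{b\})$. Hence $p$ has an atom at $b$.

If $h'(b)=0$, let $\tilde b$ be the supremum of the support of $\tilde p$. The Puiseux expansion shows that $\tilde y=\tilde b-\tilde f_1$ is comparable to $y^\theta$ for some $\theta>1$, and that $(H/h')\circ f_1\le C/y$. Then (11) gives $(1/y)'\ge c$. So $y\le C/u$, and $\tilde y$ is integrable. Hence $\tilde p$ has an atom at $\tilde b$.

Both conclusions contradict the hypothesis. ∎

### Proof of Proposition 5

We have $\alpha>0$ and $s'=1/\alpha-1$. The first claim follows from Proposition 2(i).

We next show that, for any prior,

$$
\ell_i:=\limsup_{|\eta|\to\infty}\frac{K_i(\eta)}{\eta^2}=\frac1{2(\lambda_i+\tau)}.
$$

The upper bound follows from $\eta x-\nu x^2/2\le\eta^2/(2\nu)$, applied with $0<\nu<\lambda_i+\tau$. Conversely, if $\ell_i<1/(2\nu)$, then $\int L_i\gamma_\nu=\int e^{(\nu-\lambda_i)x^2/2}dp$ is finite, so $\nu\le\lambda_i+\tau$.

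Let $\alpha<1$. Then $s\to+\infty$, so the support is unbounded above. If $\tau=\infty$, then $K_i(\eta)=o(\eta^2)$ and $\Theta\to+\infty$, contrary to Proposition 2(iii). Thus $\tau$ is finite. Integrating $f_1(\eta)=f_2(\alpha\eta+\beta)$ shows that $K_2(\alpha\eta+\beta)-\alpha K_1(\eta)$ is constant. Hence $\alpha\ell_2=\ell_1$, which is (6).

The identity $f_1(\eta)=f_2(\alpha\eta+\beta)$ extends to $\mathbb C$. Suppose that $L_1$ has a zero of multiplicity $k$. Comparing residues shows that $L_2$ has a zero of multiplicity $\alpha k$, so $\alpha$ is rational.

For irrational $\alpha$, the function $L_1$ is therefore zero-free. By Hadamard's theorem, it is the exponential of a polynomial of degree at most $2$. So $e^{-\lambda_1x^2/2}dp$ is a nondegenerate Gaussian measure, and $p$ is proportional to $e^{ax-\tau x^2/2}dx$ for some $a$. Then $f_i(\eta)=(\eta+a)/(\lambda_i+\tau)$, which gives $\beta=(\alpha-1)a$. ∎

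### Proof of Theorem 1

By Proposition 1, the priors share a matching map $T$. If $T$ is not affine, Propositions 3 and 4 show that they are proportional.

Let $T(\eta)=\alpha\eta+\beta$. The case $\alpha=1$ would make both priors two-point measures, which the hypothesis excludes. If $\alpha$ is irrational, Proposition 5 expresses both priors by the same formula, since (6) determines $\tau$ from $\alpha$. The remaining case is the second alternative of the theorem. ∎

### Proof of Theorem 2

Let $r$ be positive, continuous and periodic, and put $q_i=\gamma_{t_i}\star r$. For the prior $r(x)e^{ax-\tau x^2/2}dx$, completing the square gives

$$
f_i(\eta)=m+t_i\,\frac{q_i'(m)}{q_i(m)},\qquad m=t_i(\eta+a). \tag{12}
$$

If $q_1=q_2^n$, the right-hand side is the same function of $m$ for both conditions. The matching map is then $T(\eta)=(\eta+a)/n-a$.

Let $G_1,\dots,G_n$ be independent $\mathcal N(0,t_2)$ variables with average $\bar G$. This average has variance $t_1$ and is independent of the vector $(G_j-\bar G)_j$. Since $q_2(m)^n=\mathbb E\prod_jr(m+G_j)$, the relation $q_1=q_2^n$ holds as soon as

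$$
r(x)=\mathbb E\prod_{j=1}^nr(x+G_j-\bar G). \tag{13}
$$

Let $\mathcal X$ be the Banach space of even real functions $\rho(\theta)=\sum_ka_ke^{ik\theta}$, with norm $\sum_k|a_k|e^{|k|}$. Its elements are real-analytic. For $r(x)=\rho(\omega x)$, the right-hand side of (13) is $\mathcal S_\omega(\rho)(\omega x)$, where $\mathcal S_\omega(\rho)$ has $k$-th coefficient

$$
\sum_{k_1+\dots+k_n=k}a_{k_1}\cdots a_{k_n}\exp\Big(-\frac{t_2\omega^2}2\sum_{j}(k_j-k/n)^2\Big).
$$

The exponential factor and each of its derivatives in $\omega$ are bounded uniformly in the $k_j$, locally uniformly in $\omega>0$. Therefore $\mathcal F(\omega,\rho)=\mathcal S_\omega(1+\rho)-1-\rho$ is a smooth map into $\mathcal X$, and $\mathcal F(\omega,0)=0$. Its derivative $\partial_\rho\mathcal F(\omega,0)$ multiplies $a_k$ by

$$
n\,e^{-(t_2-t_1)\omega^2k^2/2}-1.
$$

We apply Theorem 1.7 of Crandall and Rabinowitz (1971). It requires that $\partial_\rho\mathcal F(\omega_*,0)$ have a kernel spanned by one vector $e$, and a range of codimension one that does not contain $\partial_\omega\partial_\rho\mathcal F(\omega_*,0)e$. It then provides continuous curves $\omega_\varepsilon$ and $\rho_\varepsilon$, with $\omega_0=\omega_*$, $\rho_0=0$ and $\rho_\varepsilon$ in a prescribed closed complement of $e$, such that $\mathcal F(\omega_\varepsilon,\varepsilon(e+\rho_\varepsilon))=0$.

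At $\omega_*$ the multiplier equals $n^{1-k^2}-1$. It vanishes for $k=\pm1$, with nonzero derivative in $\omega$, and it is bounded away from zero for all other $k$. The hypotheses thus hold with $e=\cos\theta$, and we take the range $\{a_1=0\}$ as complement.

The functions $r_\varepsilon(x)=1+\varepsilon(e+\rho_\varepsilon)(\omega_\varepsilon x)$ solve (13), and are positive for small $\varepsilon$. Two proportional positive solutions of (13) are equal, because $n\ge2$. Finally, $r_\varepsilon$ determines $\varepsilon$, which is the coefficient of its lowest positive frequency when $\varepsilon\ne0$. ∎

## Appendix B. Complementary Result: Factorization of Logarithmic Derivatives

The notation of this appendix is independent of the rest of the paper.

**Theorem 3.** *Let $S$ be $\mathbb C$ or $\mathbb C^*$, and let $A$ be meromorphic on $S$ with no meromorphic extension to $\infty$. Let $g:\mathbb C\to S$ be holomorphic and nonconstant. Suppose that*

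$$
A\circ g=L'/L
$$

*for a nonzero entire function $L$ of finite order. Then $g$ is affine, or $g(\eta)=c_1+c_2e^{c_3\eta}$ for complex constants $c_1,c_2,c_3$.*

We use two groups of classical facts about a nonconstant entire function $F$ of finite order (Nevanlinna, 1970).

**(F1)** The Nevanlinna proximity function satisfies $m(\rho,F'/F)=O(\log\rho)$. An entire function whose own proximity function is $O(\log\rho)$ is a polynomial. By Hadamard's factorization, $F$ has $O(\rho^N)$ zeros in $|\eta|\le\rho$, counted with multiplicity, and

$$
|F'(\eta)/F(\eta)|\le C(1+|\eta|)^N\big(1+1/\operatorname{dist}(\eta,F^{-1}(0))\big).
$$

**(F2)** The number of finite asymptotic values of $F$ is at most twice its order (Denjoy–Carleman–Ahlfors). Suppose that the set $\Sigma$ of critical values and finite asymptotic values is finite. Then $F$ is a covering over $\mathbb C\setminus\Sigma$. Over a small punctured disc around an asymptotic value, some component of the preimage is a universal covering. If $\Sigma\subset\{0\}$, then $F$ has at most one distinct zero, since the fundamental group of $\mathbb C\setminus F^{-1}(0)$ embeds in $\mathbb Z$.

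*Proof of Theorem 3.* Put $f=L'/L$. Let $w$ be a pole of $A$, and let $g(\eta)=w$. The poles of $f$ are simple, so $w$ is a simple pole and $g'(\eta)\neq0$. If $r_w$ denotes the residue of $A$ at $w$, then

$$
r_w/g'(\eta)\ \text{ is a positive integer, namely the multiplicity of the zero }\eta\text{ of }L. \tag{14}
$$

**Step 1: reduction to transcendental $g$.** Suppose that $f$ is rational. It is nonconstant, so $g$ takes each value finitely often and is a polynomial. Then $A$ has a limit at $\infty$ in $\hat{\mathbb C}$, contrary to the hypothesis. Thus $f$ is not rational. By Hadamard's theorem, it has infinitely many poles.

Suppose that $g$ is a polynomial of degree at least $2$, and let $w$ be a pole of $A$. The sum of $1/g'(\eta)$ over $g^{-1}(w)$ is zero by the residue theorem. This contradicts (14). We may therefore assume that $g$ is transcendental.

Some pole $w_0$ of $A$ is then taken infinitely often by $g$. This is clear if $A$ has only one pole, and follows from Picard's theorem otherwise. Write $r=r_{w_0}$.

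**Step 2: an auxiliary entire function.** By (14), there is an entire function $\Lambda$ with

$$
\frac{\Lambda'}{\Lambda}=\frac r{g-w_0}. \tag{15}
$$

It has infinitely many zeros, all of which are zeros of $L$ with the same multiplicities. Write $\Lambda=\Pi e^P$, with $\Pi$ a canonical product of finite order and $P$ entire. Since $A$ has a simple pole at $w_0$, we have $|r/(g-w_0)|\le C(1+|f|)$. By (F1), $m(\rho,P')=O(\log\rho)$. So $P$ is a polynomial and $\Lambda$ has finite order.

Because $g$ is entire, (15) shows that $\Lambda$ has no nonzero critical value. By (F2), it must have a finite asymptotic value $a\neq0$. Consequently, for some small $\epsilon>0$, there is a univalent function $\varphi$ on $\{\operatorname{Re}\zeta>0\}$ with

$$
\Lambda(\varphi(\zeta))=a\exp(\epsilon e^{-\zeta}). \tag{16}
$$

Differentiating and using (15) gives

$$
g(\varphi(\zeta))=w_0+e^{Z(\zeta)},\qquad Z(\zeta)=\zeta+\log\big(-r\varphi'(\zeta)/\epsilon\big).
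$$

**Step 3: an inverse branch of $g$.** Bieberbach's inequality on the disc of radius $\operatorname{Re}\zeta$ around $\zeta$ gives

$$
|Z'(\zeta)-1|=|\varphi''(\zeta)/\varphi'(\zeta)|\le4/\operatorname{Re}\zeta.
$$

Let $\mathbb H=\{\operatorname{Re}\zeta>8\}$. Integrate this bound along the polygonal path through $9$, $9+|\zeta|$, $9+|\zeta|+i\operatorname{Im}\zeta$ and $\zeta$. We obtain $Z(\zeta)=\zeta+O(\log|\zeta|)$ on $\mathbb H$. Hence $\varphi'$, $1/\varphi'$ and $\varphi$ have polynomial growth there.

On $\mathbb H$ we have $|Z'-1|\le\frac12$, so $Z$ is injective. By the contraction principle, if $\mathbb H$ contains the closed disc of radius $2\rho$ around $\zeta$, then the image of that disc contains the closed disc of radius $\rho$ around $Z(\zeta)$. For large $X_0$, the image $Z(\mathbb H)$ therefore contains the truncated sector

$$
\Omega=\{z:\operatorname{Re}z>X_0,\ |\operatorname{Im}z|<\operatorname{Re}z\},
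$$

and $Z^{-1}(z)=z+O(\log|z|)$ on $\Omega$. We enlarge $X_0$ below when needed.

The function $\chi=\varphi\circ Z^{-1}$ is univalent on $Z(\mathbb H)$ and satisfies

$$
g(\chi(z))=w_0+e^z,\qquad|\chi(z)|+|\chi'(z)|+|\chi'(z)|^{-1}\le C(1+|z|)^N. \tag{17}
$$

**Step 4: the poles of $A$ accumulate at $\infty$.** Suppose they do not. Then $L$ has no zero in $\chi(\Omega)$, for large $X_0$. Let $|\operatorname{Im}z|\le\pi$, with $\operatorname{Re}z$ large. By Koebe's quarter theorem, $\chi(z)$ lies at distance at least $|\chi'(z)|/4$ from the zeros of $L$. Then (F1) and (17) give

$$
|A(w_0+e^z)|=|f(\chi(z))|\le C|z|^N.
$$

So $A(w)=O(\log^N|w|)$, and the singularity at $\infty$ is removable, a contradiction.

We can thus choose poles $w_n=w_0+e^{z_n}$ of $A$ such that $|\operatorname{Im}z_n|\le\pi$ and the numbers $X_n=\operatorname{Re}z_n$ are large and satisfy $X_{n+1}>2X_n$. For integers $|l|\le X_n/10$, the points $z_{n,l}=z_n+2\pi il$ lie in $\Omega$, at distance at least $cX_n$ from its boundary. Put $\rho_n=r_{w_n}e^{-z_n}$. By (14) and (17),

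$$
\rho_n\,\chi'(z_{n,l})\ \text{ is a positive integer for }|l|\le X_n/10. \tag{18}
$$

These integers are multiplicities of zeros of $L$, so they are at most $CX_n^N$ by (F1) and (17). It follows that $|\rho_n|\le CX_n^N$.

**Step 5: a finite difference of $\chi'$ vanishes.** Let $Du(z)=u(z+2\pi i)-u(z)$. For fixed $j$, large $n$ and $|l|\le X_n/20$, Cauchy's estimates give

$$
|\rho_nD^j\chi'(z_{n,l})|\le C_jX_n^{N-j},
$$

with $N$ independent of $j$. Fix $j>N$. The left-hand side is an integer by (18), so it vanishes for large $n$.

By Step 3, the function $E(\zeta)=(D^j\chi')(Z(\zeta))$ is holomorphic and has polynomial growth on the half-plane $\operatorname{Re}\zeta>b_0:=9+4\pi j$. Dividing it by a power of $\zeta$ makes it bounded. If $E\not\equiv0$, its zeros satisfy the Blaschke condition

$$
\sum\frac{\operatorname{Re}\zeta-b_0}{1+|\zeta-b_0|^2}<\infty.
$$

For each large $n$, however, $E$ vanishes at the points $Z^{-1}(z_{n,l})$ with $|l|\le X_n/20$. There are at least $cX_n$ of them, each with real part at least $X_n/2$ and modulus at most $2X_n$. Each $n$ thus contributes at least a fixed positive amount to the sum. Hence $E\equiv0$, and $D^j\chi'=0$ wherever it is defined within $\Omega$.

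**Step 6: $\chi'$ is periodic.** Let $j\ge1$ now be the smallest integer with $D^j\chi'\equiv0$.

A $2\pi i$-periodic holomorphic function of polynomial growth on $\Omega$ has the form $Q(e^{-z})$, with $Q$ holomorphic at $0$. Apply this to $D^{j-1}\chi'$, subtract the corresponding multiple of $z^{j-1}Q(e^{-z})$ from $\chi'$, and repeat. We obtain

$$
\chi'(z)=\sum_{k=0}^{j-1}z^kQ_k(e^{-z}),
$$

with each $Q_k$ holomorphic at $0$ and $Q_{j-1}\not\equiv0$. By (18), the number

$$
\rho_nD^{j-1}\chi'(z_n)=(j-1)!\,(2\pi i)^{j-1}\rho_n\,Q_{j-1}(e^{-z_n})
$$

is an integer. If $Q_{j-1}(0)=0$, this integer is $O(X_n^Ne^{-X_n})$, so it vanishes for large $n$. The zeros of $Q_{j-1}$ would then accumulate at $0$, which is impossible. Hence $\kappa=Q_{j-1}(0)\neq0$, and $\chi'(z)\sim\kappa z^{j-1}$ in $\Omega$.

Fix $0<\theta<1/(2j)$, and choose integers $l_n$ with $2\pi l_n/X_n\to\theta$. The ratios $\chi'(z_{n,l_n})/\chi'(z_n)$ are positive by (18), and they converge to $(1+i\theta)^{j-1}$. This forces $j=1$. Integrating $\chi'(z)=Q_0(e^{-z})$ gives

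$$
\chi(z)=\kappa z+q(e^{-z}),\qquad q\text{ holomorphic at }0. \tag{19}
$$

**Step 7: conclusion.** By (17) and (19), $g(\eta+2\pi i\kappa)=g(\eta)$ on an open set, hence on $\mathbb C$. By (15), the quotient $\Lambda(\eta+2\pi i\kappa)/\Lambda(\eta)$ is constant. The constant is $1$, because (16) gives $\Lambda(\chi(z))\to a$ as $z\to\infty$ in $\Omega$. Thus

$$
\Lambda(\eta)=F(u),\qquad u=e^{-\eta/\kappa},
$$

with $F$ holomorphic on $\mathbb C^*$. Equation (15) becomes

$$
F'(u)=-\frac{\kappa r\,F(u)}{u\,(g(\eta)-w_0)}. \tag{20}
$$

For $\eta=\chi(z)$ we have $u=e^{-z}e^{-q(e^{-z})/\kappa}$, and these values fill a punctured neighborhood of $0$. Along them, $F(u)\to a$ and $u\,(g(\eta)-w_0)$ tends to a nonzero limit. So $F$ is entire, with $F(0)\ne0$ and $F'(0)\neq0$. By (20), $F$ has no nonzero critical value.

Since $\Lambda$ has finite order, $\log|F(u)|\le C\log^N|u|$ for large $|u|$. Hence $F$ has order zero, and has no finite asymptotic value. By (F2) it has at most one distinct zero, and it has one because $\Lambda$ has zeros. Therefore $F$ is a constant multiple of $(u-u_0)^k$ for some $k\ge1$. Substituting in (20) gives

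$$
g(\eta)=w_0-\frac{\kappa r}{k}\big(1-u_0e^{\eta/\kappa}\big),
$$

which has the stated form. ∎
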